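# The Price of Forgetting Wealth in Quantile Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that optimizes a quantile in a Markov decision process generally has to track its accumulated wealth. We ask how likely a Markovian policy is to reach the same quantile, and how the answer depends on the way rewards are aggregated. For reversible, order-preserving rewards we prove a dichotomy. If the aggregation is Conradian, as sums, discounted sums and lexicographic sums are, any target reachable with probability $p$ is reached by a Markovian policy with probability at least $(p/8n)^{18}$, where $n$ is the number of time–state pairs. A polynomial loss is unavoidable. For every other aggregation, the worst-case probability is $\exp(-n^{1+o(1)})$, even when $p$ is close to one.

## 1 Introduction

A decision maker who acts only once in an uncertain environment may care more about the result she can secure with a given confidence than about her average result. This leads to maximizing a quantile in a Markov decision process (MDP). A quantile needs only an order on outcomes. Gilbert, Weng and Xu (2017) therefore studied it in a model where an abstract operation $\circ$ combines rewards into an ordered *wealth level*. They proved that an optimal policy can be chosen to depend on the time, the state and the current wealth.

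The dependence on wealth can be costly. There may be exponentially many wealth levels, and in a preference-based problem the agent may not observe hers. It is known that ignoring wealth is suboptimal. We ask how much confidence is lost, and whether the operation $\circ$ affects the loss. Since a Markovian agent may misjudge her wealth at every step, one might expect an exponential loss in all cases.

**Our contribution:** We classify the loss for all reversible, order-preserving aggregations. It is decided by one property: whether two rewards can squeeze an interval of wealth levels into two disjoint subintervals of itself. In the theory of ordered groups, such rewards form a *resilient pair*, and actions without one are called *Conradian*.

- Without a resilient pair, the loss is polynomial in the size of the MDP. The target is not relaxed, and the bound does not depend on the number of actions, the magnitudes of the rewards or the transition probabilities. To our knowledge this is new even for sums of real rewards.
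- With a resilient pair, the loss is exponential, up to a logarithmic factor in the exponent. This case arises as soon as rewards can both add to wealth and rescale it.

Section 2 states the problem. Sections 3 and 4 treat the two cases. Section 5 reviews earlier work and Section 6 concludes. All proofs are in the supplementary material.

## 2 Background

### 2.1 Markov Decision Process

We consider an MDP with horizon $T\ge1$, finite state and action sets $\mathcal S$ and $\mathcal A$, and initial state $s_0$. Transition probabilities and rewards $r_t(s,a)$ may depend on time.

A *node* is a pair $(t,s)$ with $0\le t<T$ that some policy reaches with positive probability. The number $n$ of nodes satisfies $T\le n\le|\mathcal S|T$. We write $o=(0,s_0)$ and merge all states at time $T$ into a terminal node $\bot$, which is not counted in $n$.

An *arc* $e=(x,a,y)$ is a transition from node $x$ to node $y$ under action $a$. It has probability $\mathcal P(e)>0$ and reward $r(e)$. An *episode* is a path from $o$ to $\bot$.

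A general policy may use the whole history. A *Markovian* policy uses only the current node. No node is visited twice, so a randomized Markovian policy is a mixture of deterministic ones.

### 2.2 Preferences over Histories

**Definition 1.** A *wealth structure* consists of a totally ordered set $\mathcal W$ with at least two elements, an initial level $w_0\in\mathcal W$, and a group $\mathcal R$ of rewards acting on $\mathcal W$ on the right by increasing bijections $w\mapsto w\circ g$. Every level is assumed to have the form $w_0\circ g$.

Thus rewards can be composed and undone, and a common reward preserves the ranking of two histories. We abbreviate $w\circ g$ to $wg$, so that $w(gh)=(wg)h$. For a path $\gamma$, let $r(\gamma)$ be the product of its rewards in chronological order. The wealth of an episode $\gamma$ is $w_0r(\gamma)$.

**Definition 2.** Rewards $f,g$ form a *resilient pair* if there are levels $u,v$ with
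$$u<uf<vf<ug<vg<v. \tag{1}$$
A wealth structure is *Conradian* if it has no resilient pair.

**Example 1.** In (1), $f$ raises $u$ and lowers $v$. So a structure is Conradian if every reward that raises one level raises all levels. This covers real sums, discounted sums (through time-dependent rewards), products of positive numbers and lexicographically ordered vectors. It covers every commutative $\mathcal R$, since $wg>w$ then implies $(wh)g=(wg)h>wh$.

**Example 2.** Order $\mathbb Z\times\mathbb R$ lexicographically. Let a reward $(j,\varphi)$, with $j\in\mathbb Z$ and $\varphi:\mathbb Z\to\mathbb R$, send $(i,z)$ to $(i+j,z+\varphi(i))$. Here a reward can raise some levels and lower others, yet the structure is Conradian. Indeed, (1) forces $j=0$ for both rewards. Then $u$ and $v$ have the same first coordinate, so $f$ translates them equally, contradicting (1).

**Example 3.** Let $\mathcal W=\mathbb R$ and $w_0=0$, and let the rewards be the increasing affine maps, which model interest together with income. Then $wf=(w+1)/5$ and $wg=(w+3)/5$ satisfy (1) with $u=0$ and $v=1$.

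### 2.3 Quantile Criterion

Let $G^\pi(\theta)$ and $F^\pi(\theta)$ be the probabilities that policy $\pi$ ends with wealth at least $\theta$ and at most $\theta$, respectively. Put
$$G^*(\theta)=\max_\pi G^\pi(\theta),\qquad G^{\rm M}(\theta)=\max_{\pi\text{ Markovian}}G^\pi(\theta).$$

Fix $\tau\in(0,1)$. The lower $\tau$-quantile of $\pi$ is $\min\{\theta:F^\pi(\theta)\ge\tau\}$, and the upper one is $\max\{\theta:G^\pi(\theta)\ge1-\tau\}$. Let $q^*$ be the optimal value of either. Our results hold for both, because we only use
$$G^*(q^*)\ge1-\tau,\qquad\text{and}\qquad G^*(\theta)>1-\tau\ \Longrightarrow\ q^*\ge\theta. \tag{2}$$

**Definition 3.** The *Markovian confidence* $\mu_\tau(n)$ of a wealth structure is the infimum of $G^{\rm M}(q^*)$ over all MDPs with at most $n$ nodes and rewards in $\mathcal R$.

An unrestricted policy reaches $q^*$ with probability at least $1-\tau$. We want to know how fast $\mu_\tau(n)$ decays.

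## 3 Conradian Wealth Structures

We first replace the rewards by real weights on a well-connected part of the MDP. We then build a Markovian policy from three exponential-utility problems.

### 3.1 Reduction to Real Weights

The first lemma is a form of Conrad's theorem (Conrad 1959; Navas and Rivas 2009). It is not new, but we prove the version we need.

**Lemma 1.** *In a Conradian structure, let $\Gamma$ be a finitely generated subgroup of $\mathcal R$ that does not fix $w_0$. There is a nonzero homomorphism $\chi:\Gamma\to(\mathbb R,+)$ such that $\chi(g)>0$ implies $w_0g>w_0$.*

Applying this to $g^{-1}$ shows that $w_0g\ge w_0$ implies $\chi(g)\ge0$. The lemma says nothing when $\chi(g)=0$, so we will have to produce a *strictly* positive weight.

Fix a target $\theta$. Consider a set $C$ of arcs whose endpoints include $o$ and $\bot$. Give each endpoint $x$ a reference level $\alpha(x)$, with $\alpha(o)=w_0$ and $\alpha(\bot)=\theta$. Call a path $\gamma$ from $x$ to $y$ *sufficient* if its arcs are in $C$ and $\alpha(x)r(\gamma)\ge\alpha(y)$. In particular, a sufficient episode reaches the target.

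**Definition 4.** The pair $(C,\alpha)$ is a *$\delta$-core* if:

- **(C1)** every arc of $C$ has probability at least $\delta$ and lies on a sufficient episode;
- **(C2)** for every endpoint $x$, some policy started at $o$ follows a sufficient path to $x$ with probability at least $\delta$, and some policy started at $x$ follows a sufficient path to $\bot$ with probability at least $\delta$.

The policies in (C2) may depend on the history.

**Lemma 2.** *In any wealth structure, if $G^*(\theta)=p>0$, there is a $\delta$-core with $\delta=p/(4n)$.*

### 3.2 A Three-Phase Policy

Given weights $c:C\to\mathbb R$, write $c(\gamma)$ for their sum along a path $\gamma$.

**Lemma 3.** *Let $(C,\alpha)$ be a $\delta$-core. Suppose that $c:C\to\mathbb R$ is not identically zero and that $c(\gamma)\ge0$ for every sufficient path. Then some deterministic Markovian policy generates, with probability at least $\delta^{17}/(2^{19}T)$, an episode that stays in $C$ and has strictly positive weight.*

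The idea is to raise the parameter $\lambda$ of the utility $e^{\lambda c}$ until the best value at some node $x^*$ reaches a polynomial threshold. At that parameter, the utility $e^{\lambda c/2}$ has a bounded second moment from every node. Its optimal policies, which are Markovian, can therefore travel to $x^*$ and to $\bot$ with a controlled deficit. In between, the policy that is optimal for $\lambda$ earns a surplus larger than both deficits. The agent needs luck in only three phases, whatever the horizon.

The three lemmas give our main bound.

**Theorem 1.** *In a Conradian structure, every MDP with $n$ nodes and every target $\theta$ satisfy*
$$G^{\rm M}(\theta)\ \ge\ \left(\frac{G^*(\theta)}{8n}\right)^{18}.$$

Equivalently, $G^*(\theta)\le 8n\,G^{\rm M}(\theta)^{1/18}$. If exceeding a threshold is superpolynomially unlikely under all Markovian policies, it is superpolynomially unlikely under all policies.

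A polynomial loss cannot be avoided.

**Proposition 1.** *In every wealth structure, $\mu_\tau(n)\le\ln(1/\tau)/\lfloor n/7\rfloor$ for $n\ge7$.*

## 4 Wealth Structures with a Resilient Pair

A resilient pair lets the environment record a coin toss in the wealth, where only an agent with memory can use it. Such tests can be chained so that a single failure is irreparable.

**Theorem 2.** *Suppose the structure has a resilient pair. For all integers $k,b\ge1$ there are an MDP with two actions and at most $7bk$ nodes, and a target $\theta$, such that*
$$G^*(\theta)\ge1-k2^{-b}\qquad\text{and}\qquad G^{\rm M}(\theta)\le2^{-k}.$$

This is nearly the worst possible behavior.

**Proposition 2.** *In every wealth structure, $G^{\rm M}(\theta)\ge\big(G^*(\theta)/(T+1)\big)^T$.*

The construction also shows that $n$ cannot be replaced by $T$ in Theorem 1.

**Proposition 3.** *For all $k,b\ge1$ there is an MDP with additive real rewards and horizon $3bk$ such that $G^*(0)\ge1-k2^{-b}$ and $G^{\rm M}(0)\le2^{-k}$.*

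We can now answer the question of Section 2.3.

**Theorem 3.** *Fix a wealth structure and $\tau\in(0,1)$, and let $n\ge7$. If the structure is Conradian, then*
$$\left(\frac{1-\tau}{8n}\right)^{18}\le\mu_\tau(n)\le\frac{\ln(1/\tau)}{\lfloor n/7\rfloor}.$$
*Otherwise,*
$$\left(\frac{1-\tau}{n+1}\right)^{n}\le\mu_\tau(n)\le2^{-\lfloor n/(7\lceil\log_2(n/\tau)\rceil)\rfloor}.$$
*Hence $\mu_\tau(n)$ is either $n^{-\Theta(1)}$ or $\exp(-n^{1+o(1)})$, and no intermediate rate occurs.*

## 5 Related Work

In operations research, White (1993) and Wu and Lin (1999) optimized threshold probabilities with policies that track the remaining target. Gilbert, Weng and Xu (2017) reduced quantile optimization to such problems for abstract wealth levels, and our model is a special case of theirs. For numerical rewards, later treatments include Li, Zhong and Brandeau (2022) and Xia and Pan (2025). These works compute history-dependent policies. We bound what remains achievable without history.

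Closest to our question, Hau, Petrik and Ghavamzadeh (2023) and Marthe et al. (2025) used Markovian policies that optimize an exponential utility as proxies for tail criteria, through Chernoff bounds. Marthe et al. also reported an empirical gap to the optimal history-dependent policy. A Chernoff bound certifies the performance of the proxy, whereas Theorem 1 compares a Markovian policy with the true optimum at the same threshold.

Our quantity is an adaptivity gap in the spirit of Dean, Goemans and Vondrák (2008). Poiani, Bernasconi and Celli (2026) recently showed a constant-factor gap for Markovian policies under the max@$k$ criterion. For games on graphs, Gimbert and Zielonka (2005) characterized the preferences under which memoryless play is exactly optimal. We know of no earlier classification of preferences by the size of the loss.

The algebra comes from Hölder (1901) and Conrad (1959), and from the dynamical view of Conrad's property developed by Navas (2010) and Navas and Rivas (2009). See Deroin, Navas and Rivas (2014) for resilient pairs. Our proof of Lemma 1 follows their approach. We also use exponential-utility dynamic programming (Howard and Matheson 1972), the Paley–Zygmund argument, and a group-valued form of potential-based shaping (Ng, Harada and Russell 1999). Proposition 1 is a version of the gambler's doubling strategy.

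## 6 Conclusion

For reversible, order-preserving rewards, Conrad's property decides whether forgetting wealth costs a polynomial or a nearly exponential factor in confidence.

Three questions remain. The best exponent of $n$ in Theorem 1 lies between $1$ and $18$, and we have not determined it. The proof starts from an optimal history-dependent policy, so it does not by itself give a fast algorithm. Finally, irreversible operations, such as capping wealth, fall outside our classification.

## References

- Conrad, P. 1959. Right-ordered groups. *Michigan Mathematical Journal* 6.
- Dean, B.; Goemans, M.; and Vondrák, J. 2008. Approximating the stochastic knapsack problem: the benefit of adaptivity. *Mathematics of Operations Research* 33.
- Deroin, B.; Navas, A.; and Rivas, C. 2014. Groups, orders, and dynamics. arXiv:1408.5805.
- Gilbert, H.; Weng, P.; and Xu, Y. 2017. Optimizing quantiles in preference-based Markov decision processes. *AAAI*. arXiv:1612.00094.
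- Gimbert, H., and Zielonka, W. 2005. Games where you can play optimally without any memory. *CONCUR*.
- Hau, J. L.; Petrik, M.; and Ghavamzadeh, M. 2023. Entropic risk optimization in discounted MDPs. *AISTATS*.
- Hölder, O. 1901. Die Axiome der Quantität und die Lehre vom Mass. *Ber. Verh. Sächs. Ges. Wiss. Leipzig* 53.
- Howard, R., and Matheson, J. 1972. Risk-sensitive Markov decision processes. *Management Science* 18.
- Li, X.; Zhong, H.; and Brandeau, M. 2022. Quantile Markov decision processes. *Operations Research* 70.
- Marthe, A.; Bounan, S.; Garivier, A.; and Vernade, C. 2025. Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423.
- Navas, A. 2010. On the dynamics of (left) orderable groups. *Annales de l'Institut Fourier* 60.
- Navas, A., and Rivas, C. 2009. A new characterization of Conrad's property for group orderings, with applications. With an appendix by A. Clay. arXiv:0901.0880.
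- Ng, A.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations. *ICML*.
- Poiani, R.; Bernasconi, M.; and Celli, A. 2026. Theoretical foundations of max@$k$ reinforcement learning. arXiv:2607.17823.
- White, D. J. 1993. Minimizing a threshold probability in discounted Markov decision processes. *J. Math. Anal. Appl.* 173.
- Wu, C., and Lin, Y. 1999. Minimizing risk models in Markov decision processes with policies depending on target values. *J. Math. Anal. Appl.* 231.
- Xia, L., and Pan, J. 2025. Markov decision processes with Value-at-Risk criterion. arXiv:2507.22355.

## Supplementary Material

### Proof of Lemma 1

We use Hölder's theorem: a group with an Archimedean total order that is invariant on both sides admits a strictly increasing homomorphism into $(\mathbb R,+)$.

Let $\Omega=w_0\Gamma$. Convexity and intervals are taken within $\Omega$. A *block* is a nonempty convex set $B$ such that, for each $h\in\Gamma$, the set $Bh$ equals $B$ or is disjoint from it. An *orbital* of $g\in\Gamma$ is the convex hull of a set $\{wg^k:k\in\mathbb Z\}$.

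The orbitals of $g$ are $g$-invariant and partition $\Omega$. If $I$ is an orbital of $g$, then $Ih$ is an orbital of $h^{-1}gh$. If $I$ has more than one point, any point of $I$ can be sent strictly below any point of $I$ by a power of $g$.

*Step 1: every orbital is a block.* Otherwise there are an orbital $I$ of some $g$, with more than one point, and an $h$ such that $I$ and $Ih$ meet but differ. We may exchange $(I,h)$ with $(Ih,h^{-1})$. We may also reverse the order, since this does not affect the existence of a resilient pair. So assume that some $u\in I$ lies below all of $Ih$.

Pick $v\in I\cap Ih$ and let $D=\{z\in I:z\le v\}$, which contains $u$ and $v$. Choose a power $\varphi$ of $g$ with $v\varphi<\min(u,vh^{-1})$, and put $\psi=\varphi h$. Then $D\varphi\subseteq D$. Also $D\psi\subseteq Ih$ and $v\psi<v$, so $D\psi\subseteq(u,v)\subseteq D$.

Hence $\varphi\psi$ and $\psi^2$ both map $D$ into $(u,v)$. From $v\varphi<u<u\psi$ we get $v\varphi\psi<u\psi^2$. Thus $\varphi\psi$ and $\psi^2$ satisfy (1), a contradiction.

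*Step 2: there is a largest proper block containing $w_0$.* Let $B_1,B_2$ be blocks containing $w_0$, and suppose $w_0h\in B_1\setminus B_2$. Then $h$ preserves $B_1$ and not $B_2$, so $w_0h^{-1}\in B_1\setminus B_2$ as well. These two points lie on opposite sides of $w_0$, and convexity gives $B_2\subseteq B_1$.

The proper blocks containing $w_0$ therefore form a chain, which includes $\{w_0\}$. Their union $B$ is a block. If $B=\Omega$, a single member of the chain would contain the images of $w_0$ under all the finitely many generators. That member would be $\Gamma$-invariant and so equal to $\Omega$, which is impossible. Hence $B\ne\Omega$.

*Step 3: the quotient is Archimedean.* The translates of $B$ partition $\Omega$ into convex sets, so they are totally ordered. Every proper block lies in one of them. Let $N=\{g\in\Gamma:Bg=B\}$, which is a proper subgroup.

If $g$ preserves some translate, then one of its orbitals is proper, so all of them are. By Step 1 each lies in a translate, and so $g$ preserves every translate. Hence $N$ is normal.

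If $g\notin N$, its orbital through $w_0$ is a block not contained in $B$, so it equals $\Omega$. Thus $g$ moves all points in the same direction, and the orbit of $w_0$ under its powers is unbounded.

Order $\Gamma/N$ by comparing the translates $Bg$. This total order is right-invariant. Its positive elements are the classes of those $g\notin N$ that raise every point. They form a set closed under conjugation, so the order is also left-invariant. It is Archimedean because the orbits just described are unbounded. Hölder's theorem gives a nonzero $\chi$. If $\chi(g)>0$, then $Bg>B$, and so $w_0g>w_0$. ∎

### Proof of Lemma 2

Take $\pi$ with $G^\pi(\theta)=p$. Let $\mathcal E$ be the set of episodes that have positive probability under $\pi$ and wealth at least $\theta$. We prune $\mathcal E$ in two stages.

First remove all episodes that use an arc of probability less than $\delta$. At time $t$, the chance of using such an arc is at most $\delta$ times the number of nodes at time $t+1$. So the removed mass is at most $n\delta$.

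Let $\mathcal E_x$ denote the remaining episodes through $x$. As long as some $x\ne\bot$ has $0<\mathbb P^\pi(\mathcal E_x)<2\delta$, remove $\mathcal E_x$. Each node is treated at most once, so at least $p-3n\delta>0$ of the mass survives.

Let $C$ be the set of arcs of the surviving episodes. Then (C1) holds, and $\mathbb P^\pi(\mathcal E_x)\ge2\delta$ for every endpoint $x$. This includes $\bot$, since $\mathcal E_\bot=\mathcal E_o$. For $x\in\{o,\bot\}$, condition (C2) follows at once, using $\pi$ and the empty path.

For any other endpoint $x$, let $\alpha(x)$ be a median of the wealth at $x$ under $\mathbb P^\pi(\cdot\mid\mathcal E_x)$. The episodes of $\mathcal E_x$ with wealth at least $\alpha(x)$ at $x$ have mass at least $\delta$, and their prefixes up to $x$ are sufficient. This is the first half of (C2).

The episodes of $\mathcal E_x$ with wealth at most $\alpha(x)$ at $x$ also have mass at least $\delta$. Their suffixes from $x$ are sufficient, because rewards preserve the order. By averaging, there is a history ending at $x$ after which $\pi$ follows a sufficient path to $\bot$ with conditional probability at least $\delta$. The continuation of $\pi$ after that history gives the second half. ∎

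### Proof of Lemma 3

Some arc has nonzero weight. By (C1) it lies on an episode of nonnegative weight, so some arc has positive weight.

*Choice of the parameter.* For $\lambda\ge0$, define $Z_\lambda(\bot)=1$ and
$$Z_\lambda(x)=\max\Big\{1,\ \max_a\sum_{e=(x,a,y)\in C}\mathcal P(e)\exp(\lambda c(e))\,Z_\lambda(y)\Big\}. \tag{3}$$
The function $\lambda\mapsto\max_xZ_\lambda(x)$ is continuous, equals $1$ at $0$, and tends to infinity. Fix $\lambda>0$ at which it equals
$$K=32\,\delta^{-4}.$$
Write $Z=Z_\lambda$. Let $x^*$ attain the maximum and let $t_1$ be its time. Since $Z(x^*)>1$, it is an endpoint of an arc of $C$.

For a path $\gamma$, put $X(\gamma)=\exp(\lambda c(\gamma))$ if $\gamma$ stays in $C$, and $X(\gamma)=0$ otherwise. By (3), the product of $X$ and the value of $Z$ at the current node is a supermartingale under every policy. Since $1\le Z\le K$,
$$\mathbb E[X]\le K \tag{4}$$
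for every starting node, every policy and every fixed ending time.

*First and third phases.* For a destination $y$, run the process until the time of $y$ and put
$$Y=\sqrt X\cdot\mathbf 1\{\text{the path ends at }y\}.$$
This objective is multiplicative. Backward induction therefore gives a deterministic Markovian policy $\sigma_y$ that maximizes $\mathbb E[Y]$ among all policies, simultaneously from all earlier nodes.

We use two cases. In the first, we start at $o$ and $y=x^*$. In the second, we start at any endpoint of an arc of $C$ and $y=\bot$. Sufficient paths have $X\ge1$, so in both cases (C2) gives $\mathbb E[Y]\ge\delta$ under $\sigma_y$. By (4), $\mathbb E[Y^2]\le K$. The Cauchy–Schwarz inequality yields
$$\delta/2\le\mathbb E\big[Y\mathbf 1\{Y\ge\delta/2\}\big]\le\sqrt{K\,\mathbb P(Y\ge\delta/2)}.$$
Thus, in both cases,
$$\mathbb P^{\sigma_y}\big(\text{the path ends at }y\text{ and }X\ge\delta^2/4\big)\ge\frac{\delta^2}{4K}. \tag{5}$$

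*Second phase.* Let $\sigma$ choose at each node an action attaining the inner maximum in (3), and run $\sigma$ from $x^*$. Let $x_j$ be the node after $j$ steps, and $X_j$ the value of $X$ on these steps. Let $\zeta$ be the first $j$ with $X_j=0$ or $Z(x_j)=1$. Then $\zeta\le T-t_1$. Up to time $\zeta$, the process $X_jZ(x_j)$ is a martingale that starts at $K$.

Call an index $j<\zeta$ *promising* if some arc $e=(x_j,\sigma(x_j),y)\in C$ satisfies $X_j\exp(\lambda c(e))>K/2$. Let $\eta$ be the first promising index, or $\zeta$ if there is none. This is a bounded stopping time.

We have $X_\eta\le K/2$, because either $\eta=0$ or the index $\eta-1$ is not promising. So $X_\eta Z(x_\eta)\le K^2/2$ always. If no index is promising, then $\eta=\zeta$ and $X_\eta Z(x_\eta)\le K/2$. Optional stopping gives
$$K\le\frac{K^2}{2}\,\mathbb P(\text{some index is promising})+\frac K2 .$$
The probability on the right is therefore at least $1/K$. Hence some fixed $j<T-t_1$ is promising with probability at least $1/(KT)$. Every arc of $C$ has probability at least $\delta$, so
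$$\mathbb P^\sigma(X_{j+1}>K/2)\ge\frac{\delta}{KT}. \tag{6}$$
On this event $x_{j+1}$ is an endpoint of an arc of $C$. Put $t_2=t_1+j+1\le T$.

*Concatenation.* Play $\sigma_{x^*}$ at times in $[0,t_1)$, then $\sigma$ in $[t_1,t_2)$, then $\sigma_\bot$ in $[t_2,T)$. The switching times are fixed, so this policy is deterministic and Markovian. By (5), (6) and the Markov property, the three phases all succeed with probability at least
$$\Big(\frac{\delta^2}{4K}\Big)^2\frac{\delta}{KT}=\frac{\delta^{17}}{2^{19}T}.$$
In that case the episode has $X>(\delta^2/4)(K/2)(\delta^2/4)=1$. It thus stays in $C$ and has positive weight. ∎

### Proof of Theorem 1

Assume $p=G^*(\theta)>0$, and take the $\delta$-core of Lemma 2. For each endpoint $x$, choose $g_x\in\mathcal R$ with $w_0g_x=\alpha(x)$. For $e=(x,a,y)\in C$, put
$$\rho(e)=g_x\,r(e)\,g_y^{-1}.$$
Along a path $\gamma$ in $C$ from $x$ to $y$, the product telescopes to $\rho(\gamma)=g_xr(\gamma)g_y^{-1}$. Consequently
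$$\gamma\text{ is sufficient}\iff w_0\rho(\gamma)\ge w_0. \tag{7}$$
Let $\Gamma$ be the group generated by the finitely many elements $\rho(e)$.

If $\Gamma$ fixes $w_0$, every episode in $C$ is sufficient. The probability of staying in $C$ is maximized by a Markovian policy, and by (C2) this maximum is at least $\delta$. The theorem follows in this case.

Otherwise take $\chi$ from Lemma 1 and put $c(e)=\chi(\rho(e))$. These weights are not all zero. By (7), sufficient paths have nonnegative weight, and episodes in $C$ of positive weight are sufficient. Lemma 3 and $T\le n$ give
$$G^{\rm M}(\theta)\ge\frac{\delta^{17}}{2^{19}T}=\frac1{4T}\Big(\frac p{8n}\Big)^{17}\ge\Big(\frac p{8n}\Big)^{18}.\qquad∎$$

### Proof of Proposition 1

The following *stopping game* is also used for Theorem 2. It has $b$ rounds, and round $i$ takes three steps.

1. A toss node leads to a heads node with probability $\varepsilon$, and otherwise to a tails node.
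2. These two nodes give rewards $H_i$ and $L_i$ respectively, and both lead to the same choice node.
3. At the choice node, the agent continues to the next round or stops. Stopping gives a reward $Q$, and is compulsory in round $b$.

After stopping, the agent follows a single waiting line to the exit, which she reaches $3b$ steps after entering. All other rewards are the identity. The game needs two actions and has $4b+3(b-1)=7b-3$ nodes before the exit. A deterministic Markovian policy stops in a fixed round, so its last toss is heads with probability $\varepsilon$.

Let $b=\lfloor n/7\rfloor$ and $\varepsilon=\ln(1/\tau)/b$. We may assume $\varepsilon<1$, as the claim is trivial otherwise. Choose $g$ with $w_0g>w_0$, and set $H_i=g^{2^i}$, $L_i=g^{-2^i}$ and $Q=1$. Since $\sum_{j=1}^{i-1}2^j<2^i$, the final wealth is at least $w_0$ exactly when the last toss is heads. Thus $G^{\rm M}(w_0)=\varepsilon$.

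Stopping at the first heads succeeds with probability $1-(1-\varepsilon)^b>1-\tau$. By (2), $q^*\ge w_0$, and so $G^{\rm M}(q^*)\le\varepsilon$. ∎

### Proof of Theorem 2

Take $u,v,f,g$ as in (1), and let $J=[u,v]$. We construct a concatenation $\mathcal N_k$ of $k$ stopping games such that:

- **(i)** $v\,r(\gamma)\le v$ for every episode $\gamma$;
- **(ii)** some policy achieves $u\,r(\gamma)\ge u$ with probability at least $(1-2^{-b})^k$;
- **(iii)** every deterministic Markovian policy achieves $v\,r(\gamma)\ge u$ with probability at most $2^{-k}$.

The empty process $\mathcal N_0$ has these properties. Given $\mathcal N_k$, let
$$d=\min_\gamma\ u\,r(\gamma)^{-1},$$
where $\gamma$ ranges over its finitely many episodes. An agent who enters $\mathcal N_k$ with wealth below $d$ ends below $u$.

Let $h=r(\gamma)$ for a minimizing episode. By (ii), $d\le u$, so $uh\ge dh=u$. By (i), $vh\le v$. Hence $h$ maps $J$ into itself.

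To obtain $\mathcal N_{k+1}$, place before $\mathcal N_k$ a stopping game with
$$\varepsilon=\tfrac12,\qquad H_i=hg,\qquad L_i=hf,\qquad Q=(hg)^{-1}.$$
Both $hg$ and $hf$ map $J$ into itself. So if the game is entered with wealth in $J$, the wealth $w$ just before the last toss is in $J$. There are two cases.

- If the last toss is heads, the exit wealth is $w\in J$.
- If it is tails, the exit wealth is $whfg^{-1}h^{-1}$. Since $whf\le vf<ug$, this is less than $uh^{-1}=d$.

In both cases the exit wealth is at most $v$, which gives (i). Stopping at the first heads leads to an exit wealth of at least $u$ with probability $1-2^{-b}$, which gives (ii).

For (iii), consider a deterministic Markovian policy that starts with wealth $v$. With probability $1/2$ it exits below $d$ and fails. Otherwise it exits with wealth at most $v$. Its path through $\mathcal N_k$ is independent of the earlier tosses, so it then succeeds with probability at most $2^{-k}$. This completes the induction.

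Finally, precede $\mathcal N_k$ by one node whose reward sends $w_0$ to $u$, and take $\theta=u$. There are $k(7b-3)+1\le7bk$ nodes. Property (ii) gives $G^*(\theta)\ge1-k2^{-b}$. Property (iii) and $u\le v$ give $G^{\rm M}(\theta)\le2^{-k}$. ∎

### Proof of Proposition 2

Let $p=G^*(\theta)>0$ and $p_t=p\,(1-t/(T+1))$. Let $V(x,w)$ be the optimal probability of reaching the target from node $x$ with wealth $w$.

Call a node $x$ at time $t$ *viable* if it can be reached with some wealth $w$ such that $V(x,w)\ge p_t$. Let $\ell(x)$ be the least of these finitely many levels. The node $o$ is viable, with $\ell(o)=w_0$. At a viable node $x$, play an action that is optimal for wealth $\ell(x)$. Play arbitrarily elsewhere. This policy is Markovian.

At a viable node $x$ at time $t$, let $r$ be the reward received and $y$ the random next node. Then $\mathbb E[V(y,\ell(x)r)]\ge p_t$. Since $V\le1$, we have $V(y,\ell(x)r)\ge p_{t+1}$ with probability at least $p_t-p_{t+1}=p/(T+1)$. In that event $y$ is viable and $\ell(x)r\ge\ell(y)$.

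With probability at least $(p/(T+1))^T$ this happens at every step. By monotonicity, the true wealth is then at least $\ell(x)$ at each visited node $x$. Finally $\ell(\bot)\ge\theta$, because $V(\bot,\ell(\bot))\ge p_T>0$. ∎

### Proof of Proposition 3

Build $\mathcal N_k$ from the pair in Example 3. No initial node is needed, since $u=w_0=0$. Enlarge the state with the list of rounds in which the agent has stopped so far.

The maps $f$ and $g$ have equal slopes, and hence so do $hf$ and $hg$. The product $m$ of the slopes of all past rewards is therefore determined by the enlarged node. Replace a reward $w\mapsto m'w+z$ at that node by the additive reward $z/(mm')$. By induction, the accumulated sum equals the affine wealth divided by the product of the slopes, so the two have the same sign.

A deterministic Markovian policy in the enlarged MDP still stops in a fixed round of each game, by induction over the games. It therefore behaves like a Markovian policy in $\mathcal N_k$, and both bounds of Theorem 2 carry over. ∎

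### Proof of Theorem 3

The two lower bounds follow from (2) and $T\le n$, by Theorem 1 and Proposition 2 respectively. The Conradian upper bound is Proposition 1.

If there is a resilient pair, put $b=\lceil\log_2(n/\tau)\rceil$ and $k=\lfloor n/(7b)\rfloor$. The upper bound is trivial if $k=0$. Otherwise Theorem 2 gives an MDP with at most $n$ nodes and a target with $G^*(\theta)\ge1-k\tau/n>1-\tau$. By (2), $q^*\ge\theta$, and so $G^{\rm M}(q^*)\le G^{\rm M}(\theta)\le2^{-k}$. ∎
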